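# A Dynamical View on Momentum beyond Lazy Training: Global Convergence of Wide ReLU Networks without Noise or Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods provably fit wide ReLU networks in the lazy regime, where the tangent kernel hardly moves. In the mean-field regime the features do move, and gradient flow can stop at a spurious stationary point at every width. We prove that the noiseless Heavy Ball (HB) flow drives a sufficiently wide two-layer ReLU network to the global infimum of its loss on every finite dataset. The friction is arbitrary, and the initial weights and velocities are Gaussian of arbitrary scales. For scalar outputs with the squared or the logistic loss, no regularization is needed. With weight decay, the result covers vector outputs. We assume neither convergence nor boundedness of the weights.

The proof reads the weight dynamics through a pseudo-loss of the prediction error. We build this pseudo-loss from a kernel that is continuous across the kinks of ReLU, and prove a gradient inequality for it that depends on neither the width nor the size of the weights. We also give a problem that HB solves and on which gradient descent fails from almost every small initialization, at every width.

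## 1 Introduction

The neural tangent kernel (NTK) [15] explains why gradient descent (GD) fits wide networks whose weights stay near their initialization [11]. Bu, Xu and Chen [6] carried this picture over to momentum. They observed that, for piecewise linear activations, the non-convex weight dynamics can be read as a convex problem in the prediction error $\Delta$, with pseudo-loss $\frac12\Delta^\top H\Delta$ for the NTK matrix $H$. A Lyapunov function gives the decay of the error, and integrating the velocity then confines the weights. Discrete-time acceleration in this regime is proved in [21].

In the mean-field regime the kernel changes by order one and may degenerate. Chizat and Bach [7] showed that if the gradient flow of an infinitely wide network converges, its limit is optimal. Their regularity conditions, like those of [22], exclude ReLU on a finite sample. This exclusion matters: Boursier and Flammarion [5] found three data points on which gradient flow for the unregularized squared loss fails at every width, from small initializations dominated by the output layer. A related failure occurs with weight decay [4]. Guarantees without a convergence assumption are available when noise is injected throughout training [19].

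For momentum, Krichene, Caluya and Halder [17] proved mean-field global convergence of the *noisy* Heavy Ball method with a confining regularizer, and left the noiseless dynamics as an open question. Later work treats smooth three-layer networks under an assumption on the mode of convergence [23], and linear networks [24]. For unregularized ReLU networks, even convergence to a critical level is commonly proved only for trajectories assumed to be bounded [16].

Two questions therefore arise:

- Does noiseless momentum training of a two-layer ReLU network converge when nothing confines the weights?
- If the network is wide, is the limit globally optimal, although the kernel is not controlled and gradient flow may fail?

We answer both affirmatively. First, the prediction error converges at every width and from every initialization, and for the squared loss the weights travel a finite distance (Theorem 1). Second, when the initial weights and velocities are random, the limit is globally optimal at infinite width (Theorem 2) and at all large finite widths (Corollary 5.1). This answers the question of [17] for piecewise linear networks on finite data, in the settings of Section 2. GD has no such guarantee, even from the same Gaussian weights (Proposition 5.2).

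Our argument resembles that of [6] in outline: a pseudo-loss, then a Lyapunov function, then an integral of the velocity. Several ideas are borrowed. The cross term in the Lyapunov function is due to Haraux and Jendoubi [14], and the curve argument for gradient inequalities to Kurdyka [18]. The balance between layers comes from [10], the polyhedral view of ReLU features from [20], and the escape by exponential growth from [7]. That incompressible flows avoid thin sets is classical [1], and Bouchut [3] developed second-order dynamics with discontinuous forces. The main new ingredients are a Lipschitz multiplier that ignores the kinks, and a gradient inequality that holds without a bound on the weights.

## 2 Preliminaries

Let $h:\mathbb R^d\to\mathbb R^n$ be continuous, and linear on each closed chamber of a finite arrangement of hyperplanes through the origin. The main example is
$$h(w)=\big(\sigma(w^\top x_i)\big)_{i\le n},\qquad \sigma(z)=z_+=\max\{z,0\},$$
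for arbitrary inputs $x_i$. Biases, leaky ReLU, pooling and fixed linear combinations of predictions are also covered.

A neuron is $\theta=(a,w)\in\mathbb R^k\times\mathbb R^d$. For a finite measure $\mu$ of neurons with finite second moment, define
$$f=\int h(w)a^\top d\mu,\qquad M=\int|\theta|^2d\mu,\qquad L=\ell(f)+\frac\lambda2M,\qquad \Delta=\nabla\ell(f).$$
We call $\Delta\in\mathbb R^{n\times k}$ the error, and write $L^\star=\inf_\mu L$. A network of width $m$ is the uniform measure on $m$ neurons. We consider three settings.

- **(A) Regression:** $k=1$, $\lambda=0$ and $\ell(f)=\frac12|f-y|^2$.
- **(B) Classification:** $k=1$, $\lambda=0$ and $\ell(f)=\sum_i\log(1+e^{-y_if_i})$, with $y_i=\pm1$.
- **(C) Weight decay:** $k\ge1$, $\lambda>0$, and $\ell\ge0$ is convex and real-analytic, such as the multi-class cross-entropy.

For nonzero, pairwise non-parallel inputs, the functions $\sigma(w^\top x_i)$ have kinks on different hyperplanes. They are then linearly independent, so $L^\star=0$ in (A) and (B).

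Each neuron moves in the potential
$$P_\Delta(\theta)=h(w)^\top\Delta a+\tfrac\lambda2|\theta|^2,$$
which is quadratic over each chamber. Its Clarke subdifferential $\partial P_\Delta(\theta)$ is the convex hull of the gradients of these quadratics, over the chambers containing $w$. With friction $b>0$, the HB system is
$$\textbf{Weight dynamics:}\qquad \ddot\theta+b\dot\theta\in-\partial P_{\Delta(t)}(\theta)\quad\text{for a.e. }t,\tag{2.1}$$
$$\textbf{Error:}\qquad \Delta(t)=\nabla\ell\big(\mathbb E[h(w(t))a(t)^\top]\big).\tag{2.2}$$

For a given function $\Delta(\cdot)$, a *path* is a curve with locally Lipschitz velocity $v=\dot\theta$ that satisfies (2.1). Its *state* is $(\theta,v)$. Positive multiples of paths are paths.

A *solution* is a random path satisfying (2.2), with $\mathbb E|v(0)|^2<\infty$ and $M(t)=\mathbb E|\theta(t)|^2$ locally bounded. At width $m$, the expectation is the average over the neurons. Solutions exist (see Section 5.1). They need not be unique, and our results hold for all of them.

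We write $\|v\|^2=\mathbb E|v|^2$. By Gronwall's inequality, on bounded time intervals $|\theta|+|v|+|\dot v|$ is at most a constant times $|\theta(0)|+|v(0)|$. This justifies differentiating the expectations below.

We quote two standard facts. The first applies because $\partial P$ is upper semicontinuous, has compact convex values and grows linearly in $\theta$.

**Fact 2.1** (Compactness of paths [2, 13]). *Let continuous functions $\Delta^p$ converge uniformly to $\Delta$ on $[0,T]$, and let $\varepsilon_p\to0$. Let $\theta^p$ satisfy (2.1) for $\Delta^p$, with the subdifferential possibly replaced by the closed convex hull of its values on the ball of radius $\varepsilon_p$ around $\theta^p(t)$. If the initial states are bounded, a subsequence converges in $C^1$ to a path for $\Delta$.*

**Fact 2.2** (Tame geometry [9]). *Call a set definable if it is first-order definable from polynomials and analytic functions restricted to compact boxes. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A bounded definable function of $s>0$ is, near $0$, a convergent power series in $s^{1/q}$ for some integer $q\ge1$.*

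We now define the pseudo-loss. The analysis in [6] drops the second derivative of ReLU, which vanishes almost everywhere. However, the NTK jumps whenever a neuron crosses a kink, and outside the lazy regime these jumps cannot be neglected. We avoid them by differentiating only in directions along which $h$ is exactly linear.

Add the coordinate hyperplanes to the arrangement. Subdivide the chambers into a fan of simplicial cones, with unit edge vectors $e_1,\dots,e_J$. Expanding $w$ in the smallest cone that contains it gives
$$w=\sum_jc_j(w)e_j,\qquad h(w)=\sum_jc_j(w)\psi_j,\qquad \psi_j:=h(e_j).$$
The functions $c_j\ge0$ are continuous and piecewise linear, hence Lipschitz. Put
$$p_0=\Delta^\top h(w)+\lambda a,\qquad p_j=\psi_j^\top\Delta a+\lambda\langle w,e_j\rangle .$$
If $c_j(w)>0$, every chamber containing $w$ also contains $e_j$. Hence every $G=(G_a,G_w)\in\partial P_\Delta(\theta)$ satisfies
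$$G_a=p_0,\qquad \langle G_w,e_j\rangle=p_j\quad\text{whenever }c_j(w)>0.\tag{2.3}$$
Define, with value zero at $\theta=0$,
$$X_\Delta(\theta)=\Big(p_0,\ \sum_j\frac{c_j(w)}{|\theta|}p_je_j\Big),\qquad D_\Delta(\theta)=|p_0|^2+\sum_j\frac{c_j(w)}{|\theta|}p_j^2 .$$
The **pseudo-loss** of $\mu$ is $\hat L=\int D_\Delta\,d\mu$, where $\Delta$ is the error of $\mu$. In (A) and (B) it is a quadratic form in the error,
$$\hat L=\Delta^\top\hat H\Delta,\qquad \hat H=\int\Big(hh^\top+a^2\sum_j\frac{c_j}{|\theta|}\psi_j\psi_j^\top\Big)d\mu,$$
and the kernel $\hat H$ has no jumps.

For bounded $\Delta$, the field $X_\Delta$ is Lipschitz on the unit sphere and positively homogeneous, so it is globally Lipschitz. Moreover $|X_\Delta-X_{\Delta'}|\le C|\Delta-\Delta'||\theta|$. From (2.3) and Cauchy–Schwarz,
$$\langle X_\Delta,G\rangle=D_\Delta\ \text{ for all }G\in\partial P_\Delta,\qquad |X_\Delta|^2\le CD_\Delta .\tag{2.4}$$
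Finally, direct substitution and Cauchy–Schwarz give
$$2P_\Delta=\langle p_0,a\rangle+\sum_jc_jp_j,\qquad \int\Big(|\langle p_0,a\rangle|+\sum_jc_j|p_j|\Big)d\mu\le C\sqrt{M\hat L}.\tag{2.5}$$

## 3 Convergence of the Heavy Ball System

We begin with a result that needs neither over-parameterization nor randomness. Let $\mathcal E=L+\frac12\|v\|^2$ be the energy.

**Theorem 1.** *Let $b>0$, and consider any solution of finite or infinite width. Then $\mathcal E(t)$ decreases to a limit $L_\infty$, and the error $\Delta(t)$ converges.*

1. *In (A) and (C), $\int_0^\infty\|v\|\,dt<\infty$, so the weights converge in $L^2$. Moreover $\mathcal E(t)-L_\infty=O(t^{-1-\delta})$ for some $\delta>0$.*
2. *In (B), $\mathcal E(t)-L_\infty=O(t^{-1+\delta})$ for every $\delta>0$.*

The difficulty in (A) and (B) is that the loss does not bound the weights, because large neurons can cancel each other. We scale the cross term of the Lyapunov function by $1/(1+M)$, which lets us control $\log(1+M)$. For this to work, the gradient inequality must not deteriorate as $M$ grows.

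### 3.1 Proof of Theorem 1

In the first two lemmas, constants depend only on $h,\ell,\lambda,b$ and an upper bound for $M(0)+\|v(0)\|^2$. We call a measure *$\Gamma$-admissible* if $\int\big||w|^2-a^2\big|\,d\mu\le\Gamma$ in (A) and (B), and if $M\le\Gamma$ in (C).

**Lemma 3.1.** *We have $\dot{\mathcal E}=-b\|v\|^2$, and*
$$M(t)\le C(1+t),\qquad |\Delta|\le C,\qquad |\dot\Delta|\le C\sqrt M\|v\| .$$
*There is a constant $\Gamma$ such that the law of $\theta(t)$ is $\Gamma$-admissible for all $t$.*

*Proof.* At almost every time, $\dot w$ lies in each hyperplane of the arrangement that contains $w$. The linear pieces of $h$ at $w$ agree on the intersection of these hyperplanes. The chain rule therefore holds with any element of the subdifferential. Taking $G=-\dot v-bv$ gives $\dot L=\mathbb E\langle G,v\rangle$, and thus $\dot{\mathcal E}=-b\|v\|^2$.

It follows that $\int_0^\infty\|v\|^2dt\le\mathcal E(0)/b$, and Cauchy–Schwarz gives the bound on $M$. The inequality $L\le\mathcal E(0)$ bounds $f$ in (A), and both $M$ and $f$ in (C). In (B), $\nabla\ell$ and $\nabla^2\ell$ are globally bounded. Since $|\dot f|\le C\sqrt M\|v\|$, the bounds on $\Delta$ follow.

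In (A) and (B), let $B=|w|^2-a^2$. By (2.3), $\langle w,G_w\rangle=aG_a$, so
$$\ddot B+b\dot B=2(|\dot w|^2-\dot a^2).$$
Solving for $\dot B$ yields $b\int_0^\infty|\dot B|\,dt\le|\dot B(0)|+2\int_0^\infty|v|^2dt$. Taking expectations bounds $\mathbb E|B(t)|$ uniformly in $t$. ∎

Next we construct the Lyapunov function. Write
$$N=1+M,\qquad R^2=N\|v\|^2+\hat L,\qquad I=\mathbb E\langle X_\Delta(\theta),v\rangle .$$

**Lemma 3.2.** *There are $\varepsilon,\gamma>0$ such that $V=\mathcal E+\varepsilon I/N$ satisfies $\dot V\le-\gamma R^2/N$ almost everywhere.*

*Proof.* By (2.1) and (2.4),
$$\dot I=\mathbb E\Big\langle\frac{d}{dt}X_{\Delta(t)}(\theta(t)),v\Big\rangle-bI-\hat L .$$
The first term is at most $C\|v\|^2+C|\dot\Delta|\sqrt M\|v\|\le CN\|v\|^2$. For the second,
$$b|I|\le C\sqrt{\hat L}\,\|v\|\le\hat L/2+C\|v\|^2 .$$
Both $|I|$ and $|\dot N|$ are at most $C\sqrt M\|v\|$, so $|I\dot N|/N^2\le C\|v\|^2$. Altogether,
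$$\frac{d}{dt}\frac IN\le C\|v\|^2-\frac{\hat L}{2N}.$$
Choose $\varepsilon=b/(2C)$ and use $\dot{\mathcal E}=-b\|v\|^2$. ∎

We now bound the pseudo-loss from below, starting with bounded weights. The constants do not depend on the number of neurons.

**Lemma 3.3.** *Let $\ell$ be any real-analytic function, and let $\lambda\ge0$, $c\in\mathbb R$ and $M_0>0$. There are $s_0>0$ and $\vartheta\in(\frac12,1)$ such that every measure with $M\le M_0$ and $s=L-c\in(0,s_0)$ satisfies $\sqrt{\hat L}\ge s^\vartheta$.*

*Proof.* Fix a measure and its error $\Delta$. The map $\theta\mapsto(h(w)a^\top,|\theta|^2,D_\Delta(\theta))$ is continuous and homogeneous of degree two. By Carathéodory's theorem, its integral is the sum of its values at $nk+3$ points $\theta_r$, the coefficients being absorbed by scaling. The measure $\sum_r\delta_{\theta_r}$ has the same $f,M,L,\Delta$ and $\hat L$. So it suffices to consider such tuples.

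The tuples with $M\le M_0$ and $L=c+s$ form a definable family of compact sets. By Fact 2.2, these sets are either empty for all small $s$, and there is nothing to prove, or nonempty for all small $s$. In the second case, select definably a tuple $(\theta_r(s))$ that minimizes $\hat L$.

The coordinates of $a_r(s)$ and the functions $\sqrt{c_j(w_r(s))}$ are bounded and definable. Their derivatives are therefore $O(s^{\delta-1})$ for some $\delta>0$. Near $0$, each $c_j(w_r(s))$ is identically zero or positive. Differentiating $L=c+s$ gives
$$1=\sum_r\Big(\langle p_0,a_r'\rangle+\sum_jp_j\,c_j(w_r)'\Big),$$
with $p_0,p_j$ evaluated at $\theta_r$. When $c_j>0$ we can write
$$p_jc_j'=\Big(p_j\sqrt{c_j/|\theta_r|}\Big)\cdot2\sqrt{|\theta_r|}\,(\sqrt{c_j})' .$$
Cauchy–Schwarz gives $1\le C\sqrt{\hat L}\,s^{\delta-1}$. Take $\max\{\frac12,1-\delta\}<\vartheta<1$ and decrease $s_0$. ∎

The next lemma removes the bound on $M$. It prunes cancelling neurons while keeping the predictions.

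**Lemma 3.4.** *In (A) or (B), let $\mu$ be $\Gamma$-admissible and let $S\subset\{1,\dots,n\}$. There is a measure $\tilde\mu$ with the same predictions $f_S$ on $S$, such that*
$$M(\tilde\mu)\le C(\Gamma+|f_S|),\qquad \int D_\Delta\,d\tilde\mu\le C\int D_\Delta\,d\mu\quad\text{for every }\Delta\in\mathbb R^n .$$
*The constant depends only on $h$.*

*Proof.* Let $\mathcal U=\{|a|<|w|/2\}$. On $\mathcal U$ we have $|\theta|^2\le2(|w|^2-a^2)$, so these neurons contribute at most $2\Gamma$ to $M$. We keep them.

The remaining neurons contribute $\sum_ju_j\psi_j$ to $f$, where $u_j=\int_{\mathcal U^c}ac_j\,d\mu$. Put $g_j=\langle\Delta,\psi_j\rangle$, so that $p_j=g_ja$. Since $|\theta|\le\sqrt5|a|$ outside $\mathcal U$,
$$\sum_j|u_j|g_j^2\le\sqrt5\int D_\Delta\,d\mu .\tag{3.1}$$

Let $\Psi z=\sum_jz_j(\psi_j)_S$. Among the vectors $z$ with $\Psi z=\Psi u$ and each $z_j$ between $0$ and $u_j$, choose $\tilde u$ of least $\ell^1$ norm. Consider the closed cone of vectors $z$ that are supported in the support of $\tilde u$ and satisfy $z_j\tilde u_j\ge0$. If a nonzero $z$ in this cone had $\Psi z=0$, subtracting a small multiple of it from $\tilde u$ would contradict minimality. By compactness, $|z|\le C|\Psi z|$ on the cone. There are finitely many such cones, so
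$$|\tilde u|\le C|\Psi u|\le C(\Gamma+|f_S|).$$

Replace the neurons outside $\mathcal U$ by unit atoms at $\sqrt{|\tilde u_j|}\,(\operatorname{sign}\tilde u_j,e_j)$. The $j$-th atom contributes $\tilde u_j\psi_j$ to $f$ and $2|\tilde u_j|$ to $M$. It contributes at most $2|u_j|g_j^2$ to $\int D_\Delta\,d\tilde\mu$. Now (3.1) completes the proof. ∎

**Lemma 3.5.** *Fix $c\in\mathbb R$ and $\Gamma,K>0$. There are $s_0>0$ and $\vartheta\in(\frac12,1)$ such that every $\Gamma$-admissible measure with $s=L-c\in(0,s_0)$ satisfies*
$$\sqrt{\hat L}\ge s^\vartheta\quad\text{in (A) and (C)},\qquad\qquad\sqrt{\hat L}\ge Ks\quad\text{in (B)}.$$

*Proof.* Case (C) is Lemma 3.3. In (A), $L\le c+1$ bounds $f$. Lemma 3.4 with all samples gives a measure with the same loss and error, bounded $M$, and pseudo-loss at most $C\hat L$. Apply Lemma 3.3 to it, and absorb $C$ by increasing $\vartheta$ and decreasing $s_0$. Case (B), where $f$ may be unbounded, is proved in Appendix A.1. ∎

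We can now integrate the velocity. Since $|I|/N\le C\|v\|$ is bounded, $V$ decreases to a finite limit. This limit is $L_\infty$, because $\liminf\|v\|=0$. Put $Z=V-L_\infty$. If $Z$ vanishes at a finite time, then $R=0$ afterwards and all conclusions, including (3.4) below, are immediate. Assume therefore that $Z>0$.

By (2.4), $|Z-(L-L_\infty)|\le C_1R^2$. Thus either $C_1R^2\ge Z/2$, or $L-L_\infty\in[Z/2,3Z/2]$. In the second case Lemma 3.5 applies with $c=L_\infty$ once $t$ is large. Consequently, for large $t$,
$$R\ge Z^\vartheta/C\quad\text{in (A) and (C)},\qquad\qquad R/Z\to\infty\quad\text{in (B)}.\tag{3.2}$$
On the other hand, $|\dot N|\le2\sqrt M\|v\|\le2R$, so Lemma 3.2 gives
$$\Big|\frac d{dt}\log N\Big|\le\frac{2R}N\le\frac2\gamma\cdot\frac{-\dot Z}{R}.\tag{3.3}$$

In (A) and (C), the right side of (3.3) is at most $C(-\dot Z)Z^{-\vartheta}$, which is integrable. Hence $N$ is bounded and $\int\|v\|\le\int R<\infty$. In particular $\Delta$ converges. Also $-\dot Z\ge Z^{2\vartheta}/C$, so $Z=O(t^{-1/(2\vartheta-1)})$.

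In (B), (3.2) and (3.3) give $N\le C_\delta Z^{-\delta}$ for every $\delta>0$. Then $-\dot Z\ge Z^{2+\delta}/C_\delta$ for large $t$, so $Z=O(t^{-1/(1+\delta)})$.

The stated rates follow, because $\mathcal E-L_\infty=b\int_t^\infty\|v\|^2\le bZ/\gamma$.

In all three settings, $NR^2\le N^2(-\dot Z)/\gamma\le C(-\dot Z)Z^{-1/2}$ is integrable. We can therefore choose times $t_p\in[p,p+1]$ with
$$N(t_p)R(t_p)^2\to0,\qquad\text{and hence}\qquad L(t_p)\to L_\infty,\quad (N\hat L)(t_p)\to0.\tag{3.4}$$
In (B), convergence of $\Delta$ follows from (3.4) by convex duality, as shown in Appendix A.2. This proves Theorem 1. ∎

## 4 Global Optimality

We call an initial law *omnidirectional* if $(\theta(0),v(0))$ has finite second moment and lies in each nonempty open cone with positive probability. An example is
$$\theta(0)\sim\mathcal N(0,\alpha^2\mathrm{Id}),\qquad v(0)\sim\mathcal N(0,\nu^2\mathrm{Id}),$$
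drawn independently, for any $\alpha,\nu>0$.

**Theorem 2.** *In (A), (B) and (C), and for every $b>0$, every solution with an omnidirectional initial law satisfies $L(t)\to L^\star$, at the rates of Theorem 1. In (A) and (C), the law of the weights converges to a global minimizer.*

A first-order flow can collapse open sets of neurons onto a kink and leave other regions empty [5]. A second-order flow contracts phase-space volume at a constant rate, whatever the force. We show that, as a result, every open cone of states remains occupied at every time. A suboptimal limit would make one of these cones grow exponentially.

### 4.1 Proof of Theorem 2

**Lemma 4.1.** *Let $\Delta(\cdot)$ be continuous on $[0,T]$, and let $\mathcal O$ be a nonempty open cone of states. There is a nonempty open cone $\mathcal O_0$ such that every path starting in $\mathcal O_0$ lies in $\mathcal O$ at time $T$.*

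*Proof.* We first find a path that ends in $\mathcal O$ and crosses all kinks transversally.

Mollify $P_{\Delta(t)}$ in $\theta$ at scale $\varepsilon\le1$. Draw the state at time $T$ uniformly from a closed ball $\mathcal B\subset\mathcal O$, and run the mollified system backward. The states and their time derivatives are bounded uniformly in $\varepsilon$. The vector field has divergence $-b(k+d)$, so the backward flow expands volume. At each time the state therefore has density at most $1/\operatorname{vol}\mathcal B$.

Let $x$ be the unit normal of a hyperplane of the arrangement, and put $\zeta_x=|w^\top x|+|\dot w^\top x|$. If $\zeta_x\le\delta$ at some time, then $\zeta_x\le C\delta$ at a point of a time grid of mesh $\delta$. At a fixed time this event has probability $O(\delta^2)$, since it constrains two coordinates. A union bound over the grid and the hyperplanes gives total probability $O(\delta)$, uniformly in $\varepsilon$.

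Fix $\delta$ so that this probability is less than one. For each $\varepsilon$, some mollified trajectory ends in $\mathcal B$ and has $\zeta_x>\delta$ for all $x$ and all times. By Fact 2.1, a limit as $\varepsilon\to0$ is a path $\bar\theta$ that ends in $\mathcal B$ and has $\zeta_x\ge\delta$ throughout.

This is the only path with its initial state. Indeed, suppose another path agrees with it up to time $t_0$. For each $x$, either $w^\top x$ or $\dot w^\top x$ is nonzero at $t_0$. Both paths thus lie in the interior of the same chamber just after $t_0$. There (2.1) is a linear ODE, so they continue to agree.

By Fact 2.1 and this uniqueness, all paths starting close enough to the initial state of $\bar\theta$ end in $\mathcal O$. By homogeneity, so do their positive multiples. ∎

**Lemma 4.2.** *Suppose that $P_{\Delta_\infty}$ takes a negative value. There are $\kappa,\delta>0$ and a nonempty open cone $\mathcal O\subset\{\theta\ne0\}$ with the following property. If $\Delta(\cdot)$ is continuous and within $\delta$ of $\Delta_\infty$ on $[t,t+1]$, then every path in $\mathcal O$ at time $t$ is in $\mathcal O$ at time $t+1$, and $|\theta(t+1)|\ge e^{\kappa/4}|\theta(t)|$.*

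*Proof.* Write $P=P_{\Delta_\infty}$ and $\min_{|\theta|=1}P=-\rho_*/2<0$. For each cone of the fan, let $A$ be the linear map on its span that agrees with $\Delta_\infty^\top h$ on the cone. These maps have finitely many singular values in total. Choose $\kappa>0$ so that $\rho=\kappa(b+\kappa)$ satisfies $0<\rho_*-\rho\le\kappa^2/4$, and so that $\lambda+\rho$ is none of these singular values. Define
$$Q(\theta,v)=\tfrac12|v-\kappa\theta|^2+P(\theta)+\tfrac\rho2|\theta|^2,\qquad\mathcal O=\{Q<0\}.$$
This cone is open, nonempty and contained in $\{\theta\neq0\}$. On $\{Q\le0\}$ we have $|v-\kappa\theta|\le\kappa|\theta|/2$, and hence $\langle\theta,v\rangle\ge\kappa|\theta|^2/2$.

First freeze the error at $\Delta_\infty$. The chain rule and Euler's identity $\langle G,\theta\rangle=2P$ give
$$\dot Q=2\kappa Q-(b+2\kappa)|v-\kappa\theta|^2 .$$
Take a path with $Q\le0$ and $|\theta|=1$ at time $0$. Then $Q\le0$ on $[0,1]$, and $|\theta(1)|\ge e^{\kappa/2}$.

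Moreover $Q<0$ at time $1$, unless $v=\kappa\theta$ on all of $[0,1]$. In that case $-\rho\theta\in\partial P(\theta)$. For the smallest cone containing $w$, (2.3) then reads
$$Aw=-(\lambda+\rho)a,\qquad A^\top a=-(\lambda+\rho)w .$$
As $\theta\ne0$, this makes $\lambda+\rho$ a singular value of $A$, which we excluded.

The set $\{Q\le0,\ |\theta|=1\}$ is compact. By Fact 2.1, the strict inequalities $Q<0$ and $|\theta|>e^{\kappa/4}$ at time $1$ persist for all paths from this set, once $\Delta(\cdot)$ is uniformly close to $\Delta_\infty$. Scaling and a shift of time finish the proof. ∎

Let $\Delta_\infty$ be the limit of the error given by Theorem 1, and suppose that $P_{\Delta_\infty}$ takes a negative value. Take $\mathcal O,\kappa,\delta$ from Lemma 4.2, and choose $T$ with $|\Delta(t)-\Delta_\infty|\le\delta$ for $t\ge T$. By Lemma 4.1 and omnidirectionality, the state at time $T$ lies in $\mathcal O$ with positive probability. Iterating Lemma 4.2 gives $M(T+p)\ge e^{\kappa p/2}/C$ for all integers $p\ge0$. This contradicts $M(t)\le C(1+t)$. Hence $P_{\Delta_\infty}\ge0$.

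Finally, let $\mu'$ be any measure. Convexity of $\ell$ in the predictions gives
$$L(\mu')\ge L(t)+\int P_{\Delta(t)}\,d\mu'-\mathbb E\,P_{\Delta(t)}(\theta(t)).$$
Along the times $t_p$, the last term tends to zero by (2.5) and (3.4). Thus $L(\mu')\ge L_\infty+\int P_{\Delta_\infty}d\mu'\ge L_\infty$. Since $L^\star\le L(t)\le\mathcal E(t)$, we conclude that $L_\infty=L^\star$. The remaining claims follow from Theorem 1. ∎

## 5 Notable Consequences

### 5.1 Finite Width

Mean-field approximation controls only a finite time interval. Nevertheless, Lemma 3.5 isolates $L^\star$ among the possible limits, so wide finite networks attain it exactly in the limit.

**Corollary 5.1.** *Draw initial states $z_1,z_2,\dots$ independently from an omnidirectional law. Almost surely there is $m_0$ such that, for all $m\ge m_0$, every width-$m$ solution started at $z_1,\dots,z_m$ satisfies $L(t)\to L^\star$. In (A) and (C), its weights converge to a global minimizer.*

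*Proof.* Finite-width solutions exist locally by the existence theorem for upper semicontinuous inclusions with compact convex values [13]. They are global by Lemma 3.1.

Almost surely, the empirical laws of the $z_r$ converge weakly and in second moment. Fix such a realization. The constants of Lemma 3.1 are then uniform in $m$. Take $s_0$ from Lemma 3.5 with $c=L^\star$ and $K=1$. By (3.4), none of these solutions has $L_\infty\in(L^\star,L^\star+s_0)$. If the corollary failed, there would thus be solutions of arbitrarily large width with $\mathcal E(t)\ge L^\star+s_0$ for all $t$.

Along a subsequence, their errors converge locally uniformly, by Lemma 3.1 and the Arzelà–Ascoli theorem. On $[0,T]$, the $r$-th path satisfies $|\theta|+|v|+|\dot v|\le C_T|z_r|$. The empirical laws of the paths are therefore tight in $C^1_{\rm loc}$, and we may assume that they converge. By Skorokhod's representation and Fact 2.1, the limit is a random path for the limiting error.

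The squared initial states are uniformly integrable, so $f(t)$ and $\mathcal E(t)$ pass to the limit. We obtain a solution with the omnidirectional initial law and $\mathcal E\ge L^\star+s_0$ at all times. This contradicts Theorem 2. ∎

The same limiting procedure constructs a solution for any initial law with finite second moment.

### 5.2 Separation from Gradient Descent

The example in [5] initializes with $|a|\ge|w|$, so it leaves open whether a full-support initialization alone would suffice. In our class of problems it does not. Consider setting (A) with $d=n=2$ and
$$h(w)=\big(|w_1|-|w_2|,\ (|w_1|-2|w_2|)_+\big),\qquad y=(4,-\tfrac12).\tag{5.1}$$
Both coordinates of $f$ are linear combinations of the outputs of a ReLU network on eight inputs, because
$$(|w_1|-2|w_2|)_+=\tfrac12|w_1+2w_2|+\tfrac12|w_1-2w_2|-2|w_2| .$$
The values of $h$ span $\mathbb R^2$, so $L^\star=0$. GD updates each neuron by $\theta^+=\theta-\eta\nabla P_\Delta(\theta)$, and we index its iterates by the time $t\in\eta\mathbb N$.

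**Proposition 5.2.** *There is an absolute constant $c_0>0$ such that the following holds for (5.1), every width, every $\eta\le c_0$, and Lebesgue-almost every initialization with $M(0)\le c_0$. At every time $t\ge4$ up to which $M\le c_0/\eta$, GD has $L(t)\ge1/8$.*

The proof is in Appendix B. The condition on $M$ disappears as $\eta\to0$. Thus, along any fixed sequence of vanishing step sizes, every locally uniform limit of GD has $L\ge1/8$ for all $t\ge4$. From the same small Gaussian weights, a wide network trained by HB with arbitrarily small Gaussian velocities converges to zero loss.

## 6 Discussion

We have analyzed momentum in a regime where the tangent kernel is neither constant nor known to stay positive definite. A gradient inequality for the pseudo-loss replaces the eigenvalue bound, and occupation of every cone of states replaces lazy training.

Several limitations remain. The results concern continuous time with constant friction. We do not bound $m_0$ or the constants in the rates, so we make no claim of polynomial complexity. Theorem 1 allows zero initial velocity, but Theorem 2 does not. Vector outputs without weight decay are not covered, because Lemma 3.4 uses that $a$ is a scalar. Proposition 5.2 uses linear combinations of predictions, and we have not proved it for a plain labelled dataset.

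Natural next steps are Nesterov's vanishing friction, deeper networks, and the question of whether the classifier in (B) attains the globally maximal margin.

## Appendix A. Details for the Logistic Loss

For the logistic loss the weights may diverge, as in the margin analysis of [8]. We split the samples into those with bounded and those with diverging margins, in the spirit of [12].

### A.1 Proof of Lemma 3.5 in Setting (B)

Suppose that a sequence of $\Gamma$-admissible measures has $s=L-c\downarrow0$ and $\sqrt{\hat L}<Ks$. The loss is bounded, so each $y_if_i$ is bounded below. Pass to a subsequence along which $f_i$ is bounded for $i\in S$, and $y_if_i\to\infty$ for $i\notin S$.

With $u_j$ as in Lemma 3.4, we may also assume that $|u_j|\to\infty$ for $j$ in a set $\mathcal H$, and that the other $u_j$ are bounded. Then
$$f=\sum_{j\in\mathcal H}u_j\psi_j+O(1).$$
The sum lies in $F=\operatorname{span}\{\psi_j:j\in\mathcal H\}$ and has bounded coordinates on $S$. Subtract from it a bounded vector of $F$ with the same coordinates on $S$. Far enough along the sequence, this gives a vector $z\in F$ with
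$$z_S=0,\qquad y_iz_i>0\quad\text{for }i\notin S .$$
Fix this $z$. By (3.1), $\langle\Delta,\psi_j\rangle=o(s)$ for $j\in\mathcal H$, so $\langle\Delta,z\rangle=o(s)$. The terms $\Delta_iz_i$ with $i\notin S$ are all negative, so $|\Delta_i|=o(s)$ for these $i$.

When $y_if_i\ge0$, the $i$-th loss term is at most $2|\Delta_i|$. The loss $\ell_S$ of the samples in $S$ therefore equals $c+s(1+o(1))$.

Apply Lemma 3.4 with this $S$. The measures $\tilde\mu$ have bounded $M$ and the same value of $\ell_S$. Their error for $\ell_S$ is the vector $\Delta_S$ obtained from $\Delta$ by setting the other coordinates to zero. Since $D_\Delta$ is a nonnegative quadratic form in $\Delta$,
$$\int D_{\Delta_S}\,d\tilde\mu\le2\int D_\Delta\,d\tilde\mu+C|\Delta-\Delta_S|^2M(\tilde\mu)=O(s^2).$$
Lemma 3.3 for the analytic function $\ell_S$ bounds the left side below by $(s/2)^{2\vartheta}$, with $\vartheta<1$. This is a contradiction. ∎

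### A.2 Convergence of the Error in Setting (B)

We have $|\dot\Delta|\le CR$ and $\int_0^\infty R^2dt<\infty$. Hence every limit point of $\Delta(t)$ is a limit point of $\Delta(t_p)$. The set of limit points is compact and connected, so it suffices to show that it is finite.

Write $f=\sum_j\bar u_j\psi_j$ with $\bar u_j=\mathbb E[ac_j]$. By (2.5) and (3.4),
$$\bar u_j(t_p)\,\langle\Delta(t_p),\psi_j\rangle\to0\quad\text{for every }j.\tag{A.1}$$
Let $\Delta'$ and $\Delta''$ be limit points that are orthogonal to exactly the same vectors $\psi_j$. We show that they coincide, which leaves at most $2^J$ limit points.

Let $\ell^*$ be the convex conjugate of $\ell$. By (A.1),
$$\ell^*(\Delta(t_p))=\langle\Delta(t_p),f(t_p)\rangle-\ell(f(t_p))\to-L_\infty .$$
Lower semicontinuity gives $\ell^*(\Delta')\le-L_\infty$. Since $\nabla\ell$ is $\frac14$-Lipschitz, every $f$ satisfies
$$\ell(f)+\ell^*(\Delta')-\langle\Delta',f\rangle\ge2|\nabla\ell(f)-\Delta'|^2.\tag{A.2}$$

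Evaluate (A.2) along a subsequence with $\Delta(t_p)\to\Delta''$. By (A.1), $\bar u_j\to0$ whenever $\langle\Delta'',\psi_j\rangle\ne0$. For the other indices, $\langle\Delta',\psi_j\rangle=0$. Thus $\langle\Delta',f(t_p)\rangle\to0$, and the left side of (A.2) has a nonpositive limit. Hence $\Delta''=\Delta'$. ∎

## Appendix B. Proof of Proposition 5.2

On each product of open chambers, the update of the whole network is a polynomial map. The Jacobian of this polynomial at the origin is block diagonal with blocks $\mathrm{Id}+O(\eta)$, so its determinant is not identically zero. Preimages of null sets are therefore null. For almost every initialization, no iterate lies on a kink.

Write $U=|w_1|$, $Y=|w_2|$, $\chi=\mathbb 1\{U>2Y\}$, $s=4-f_1$ and $r=f_2+\frac12$. One step is
$$a^+=a+\eta g,\qquad U^+=|\tilde U|,\qquad Y^+=|\tilde Y|,$$
where
$$g=s(U-Y)-r(U-2Y)_+,\qquad\tilde U=U+\eta a(s-r\chi),\qquad\tilde Y=Y-\eta a(s-2r\chi).$$
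We have $|f_i|\le M/2$. While $\eta M\le c_0$, we may therefore assume $\epsilon:=\eta(|s|+|r|)\le1/10$.

Let $\omega=\sqrt5a-U+2Y$. If $\tilde U\ge0$, substitution gives
$$\omega^+\ge\Big(1-\frac{\eta(3s-5r\chi)}{\sqrt5}\Big)\omega+\frac{\eta s}{\sqrt5}(2U+Y).\tag{B.1}$$
Define
$$\mathcal A_1=\{\omega\ge0\},\qquad\mathcal A_2=\{-2Y\le a\le0,\ U\le Y\},\qquad\mathcal A=\mathcal A_1\cup\mathcal A_2 .$$
In $\mathcal A$, $\chi=1$ implies $\sqrt5a\ge U-2Y>0$. So if all neurons lie in $\mathcal A$, then $f_2\ge0$ and $L\ge r^2/2\ge1/8$.

**Step 1: $\mathcal A$ is invariant while $s\ge0$.** In $\mathcal A_2$ we have $\chi=0$, $a^+\le0$ and $Y^+=Y+\eta s|a|\ge U^+$. Moreover
$$a^++2Y^+\ge(1-\eta s/2)(a+2Y)\ge0 .$$
So $\mathcal A_2$ is invariant.

In $\mathcal A_1$, (B.1) gives $\omega^+\ge0$ if $\tilde U\ge0$. If $\tilde U<0$, then $U,U^+\le\epsilon|a|$. When $a<0$, the condition $\omega\ge0$ gives $|a|\le Y$, so the neuron is already in $\mathcal A_2$. When $a>0$,
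$$\omega^+\ge\sqrt5\big(a-\epsilon(U+Y)\big)-\epsilon a+2(Y-2\epsilon a)\ge0 .$$

**Step 2: all neurons enter $\mathcal A$ before time 4.** While $M\le1$, we have $s\in[3,5]$, $r\in[0,1]$ and $M^+\le(1+C\eta)M$. For small $c_0$, these bounds hold up to time 5.

Follow a neuron while it remains outside $\mathcal A$. Then $\omega<0$, and (B.1) gives
$$\omega^+\ge\omega+\eta(2U+Y)\quad\text{whenever }\tilde U\ge0.\tag{B.2}$$

If $a\ge0$, then $U>2Y$ and $g\ge0$. So $a$ stays nonnegative and $\tilde U\ge U$. Since $|\omega|\le U$, this stage lasts at most $\frac12+\eta$ by (B.2).

While $a$ stays negative, put $\tau=\eta(s-2r\chi)\in[\eta,5\eta]$. Then $Y^+=Y+\tau|a|$ and $|a^+|\le|a|+\tau Y$. The ratio $q=Y/|a|$ satisfies
$$q^+\ge\frac{q+\tau}{1+\tau q}.$$
It gains at least $\eta/2$ per step while $q\le\frac12$, and the condition $q\ge\frac12$ persists. After time $1+\eta$, therefore, $|a|\le2Y$.

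From then on, being outside $\mathcal A_2$ means $U>Y\ge|a|/2$, so $\tilde U>0$. The quantity $U+2Y$ changes by $\eta|a|(s-3r\chi)\ge0$ per step. Also $2U+Y\ge U+2Y$ and $|\omega|\le\frac54(U+2Y)$. By (B.2), this stage lasts at most $\frac54+\eta$. The three stages together take less than time 4.

**Step 3: $s$ stays nonnegative.** Suppose that all neurons lie in $\mathcal A$ and $s\ge0$. Then $r>0$. Let $\phi(\theta)=a(U-Y)$, and let $\theta^\circ$ be the result of the update with $s$ replaced by $0$.

If $\chi=0$, then $\theta^\circ=\theta$. If $\chi=1$, then
$$0\le a^\circ\le a,\qquad U^\circ\le U+\eta ra,\qquad Y^\circ=Y+2\eta ra,\qquad U-Y>0 .$$
In both cases $\phi(\theta^\circ)\le\phi(\theta)$. Since $|\theta^+-\theta^\circ|\le2\eta s|\theta|$, we obtain $\phi(\theta^+)\le\phi(\theta)+C\eta s|\theta|^2$. Averaging over the neurons gives
$$s^+\ge(1-C\eta M)s\ge0$$
for small $c_0$.

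By Step 2, and then by induction with Steps 1 and 3, all neurons lie in $\mathcal A$ from time 4 on, for as long as $\eta M\le c_0$. ∎
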